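\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Best $\star$-polynomial approximation for non-autonomous linear ODEs without commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

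\begin{abstract}
We study the best approximation by $\star$-polynomials of degree $n$ of the solution of a linear non-autonomous system of ODEs with a unit initial vector. For every integrable matrix coefficient on a bounded interval, the root-mean-square error is at most $700\sqrt{n+1}$ times the best uniform polynomial approximation error of the exponential on the union of the time-integrated numerical ranges. The earlier bound of this kind requires an analytic Hermitian coefficient and an assumption that forces its values to commute. For normal coefficients with an absolutely continuous unitary eigenvector matrix, our factor can be replaced by one that is independent of $n$ and equals $1$ for constant eigenvectors. In general, the order $\sqrt{n}$ cannot be lowered: on every nondegenerate real interval containing the origin, and for $n$ at least its length, it is attained by a real symmetric $2\times 2$ polynomial coefficient depending on $n$.
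\end{abstract}

\noindent\textbf{Key words.} Non-autonomous linear ODEs, $\star$-product, polynomial approximation, numerical range

\smallskip
\noindent\textbf{AMS subject classifications.} 65L05, 41A10, 47A12, 46F10

\section{Introduction}
The $\star$-product turns a linear system of ordinary differential equations with variable coefficients into a linear algebraic system over a ring of distributions \cite{GLTJ15,Ry23}. This point of view has led to a Lanczos-like algorithm \cite{GiPo23} and to spectral solvers \cite{PoVB23}. As for ordinary linear systems, the analysis of Krylov-type methods starts from the question of how well the resolvent can be approximated by polynomials.

Let $\tA(t)\in\C^{N\times N}$ be integrable on $\cI=[a,b]$, let $\ell=b-a>0$, and let $\tv\in\C^N$ be a unit vector. We are concerned with the problem
\begin{equation}\label{eq:ode}
 \tu'(t)=\tA(t)\tu(t),\qquad \tu(a)=\tv,\qquad t\in\cI .
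\end{equation}
Pozza \cite{Po24} formulated the $L_2$-best $\star$-polynomial approximation of $\tu$ and bounded its error by the best uniform approximation error of the exponential on a spectral interval. His theorem concerns analytic Hermitian $\tA$ and assumes a $\star$-commutation relation between eigenvalues and eigenvectors. That relation forces $\tA(t)$ to be diagonal in a fixed basis (Remark~\ref{rem:compare}), so that \eqref{eq:ode} splits into scalar equations. The later bounds of Pozza and Zahid \cite{PoZa26} are for constant diagonalizable matrices. For a general constant matrix, one can use the numerical range \cite{BeRe09}, which is a $(1+\sqrt2)$-spectral set by Crouzeix and Palencia \cite{CrPa17} and a $2$-spectral set by recent work of Lorist and Schwenninger and, independently, of Jin; see \cite{LoSc26}. These results concern functions of a single matrix and do not apply to \eqref{eq:ode} when the values of $\tA$ do not commute.

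Here we remove the commutation, symmetry and analyticity assumptions. Every polynomial of degree $n$ that approximates the exponential on the time-integrated numerical range gives a $\star$-polynomial approximation of $\tu$, pointwise in time, whose error is larger by a factor $O(\sqrt n)$ at most. The constant is absolute. We also show that the order $\sqrt n$ is optimal, already for analytic Hermitian coefficients. In particular, the bound of \cite{Po24} becomes false if its commutation assumption is simply dropped.

Section~\ref{sec:basics} fixes the notation and states the results. In Section~\ref{sec:nr}, time-ordered matrix functions are estimated through the numerical range. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:conc} lists what remains open.

\section{Basics and main results}\label{sec:basics}
The $\star$-product is $(f\star g)(t,s)=\int_\cI f(t,\tau)g(\tau,s)\dd\tau$, and its identity is the Dirac delta $\delta(t-s)$; see \cite{Ry23}. Let $\Theta$ be the Heaviside function and $A(t,s)=\tA(t)\Theta(t-s)$. We only need the matrices $D_k(t):=(\Theta\star A^{\star k})(t,a)$, which satisfy
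\begin{equation}\label{eq:D}
 D_0(t)=I,\qquad D_{k+1}(t)=\int_a^t\tA(\tau)D_k(\tau)\dd\tau .
\end{equation}
When $\tA$ is not analytic, we take \eqref{eq:D} as their definition. In terms of the $\star$-resolvent $R^\star(A)=\sum_{k\ge0}A^{\star k}$, the solution is $\tu(t)=(\Theta\star R^\star(A))(t,a)\tv=\sum_k D_k(t)\tv$ \cite{GLTJ15}.

Let $\cP_n$ be the space of complex polynomials of degree at most $n$. The formula $p^\star(x):=\sum_{k=0}^n p^{(k)}(0)\,x^{\star k}$ is a bijection from $\cP_n$ onto the $\star$-polynomials of degree at most $n$. Hence the best approximation error of \cite{Po24} is
\[
 \varepsilon_n:=\min_{p\in\cP_n}\left(\int_a^b\big\|\tu(t)-(\Theta\star p^\star(A))(t,a)\tv\big\|^2\dd t\right)^{1/2},
\]
where $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a compact set $K\subset\C$ we write
\[
 \|f\|_K:=\max_K|f|,\qquad E_n(K):=\min_{p\in\cP_n}\|\exp-p\|_K .
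\]

Let $W(X)=\{y^HXy:\|y\|=1\}$ be the numerical range of a matrix $X$. The \emph{time-integrated numerical range} $\cK_t=\int_a^tW(\tA(\tau))\dd\tau$ is the nonempty compact convex set with support function
\begin{equation}\label{eq:h}
 \max_{\zeta\in\cK_t}\re(z\zeta)=h_t(z):=\int_a^t\max_{\omega\in W(\tA(\tau))}\re(z\omega)\dd\tau,\qquad z\in\C .
\end{equation}
It depends continuously, in the Hausdorff distance, on $t$ and on $\tA\in L_1$. Thus $\cK:=\bigcup_{t\in\cI}\cK_t$ is compact. If $\tA$ is continuous and Hermitian, with extreme eigenvalues $\tilde\lambda_{\min}$ and $\tilde\lambda_{\max}$, then $\cK$ and the interval $\cJ$ used in \cite{Po24} are
\[
 \cK=\Big[\min_t\int_a^t\tilde\lambda_{\min},\ \max_t\int_a^t\tilde\lambda_{\max}\Big],\qquad
 \cJ=\Big[\ell\min_t\tilde\lambda_{\min}(t),\ \ell\max_t\tilde\lambda_{\max}(t)\Big].
\]
Note that $\cK$ lies in the convex hull of $\cJ\cup\{0\}$.

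\begin{theorem}[Main result]\label{thm:main}
Let $\tA:\cI\to\C^{N\times N}$ be integrable, $\|\tv\|=1$, $n\ge0$, and $C_n=700\sqrt{n+1}$. For every $p\in\cP_n$ and $t\in\cI$,
\begin{equation}\label{eq:main1}
 \big\|\tu(t)-(\Theta\star p^\star(A))(t,a)\tv\big\|\le C_n\,\|\exp-p\|_{\cK_t}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
 \varepsilon_n\le C_n\,E_n(\cK)\sqrt{\ell}.
\end{equation}
If, moreover, $\tA=\tQ\tilde\Lambda\tQ^H$ with $\tilde\Lambda(t)$ diagonal and $\tQ(t)$ unitary and absolutely continuous, then both bounds hold with
\[
 C_n=\min\big\{700\sqrt{n+1},\ e^V\big\},\qquad V:=\int_a^b\|\tQ'(t)\|_F\dd t ,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $J=[\alpha,\beta]$ with $\alpha\le0\le\beta$ and $\alpha<\beta$, and let $n\ge\beta-\alpha$. Then there are a real symmetric $\tA(t)$ with polynomial entries and a unit vector $\tv$ such that
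\begin{equation}\label{eq:sharp}
 \varepsilon_n\ge c\,\sqrt{n+1}\,E_n(J)\sqrt{\ell}.
\end{equation}
They can be chosen to satisfy whichever one of the following conditions is prescribed:
\begin{enumerate}
 \item[(i)] $\cK\subseteq J$ and $N=2$;
 \item[(ii)] $\cJ\subseteq J$ and $N=2\lceil\log_2(n+4)\rceil+2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~2.1 of \cite{Po24} states that $\varepsilon_n\le E_n(\cJ)\,\ell$ for analytic Hermitian $\tA$ whose eigenpairs $(\tilde\lambda_j,\tilde q_j)$ are such that $\tilde q_j'\Theta+\tilde q_j\delta$ and $\tilde\lambda_j\Theta$ $\star$-commute. The two products in question are
\[
 \Big(\tilde q_j'(t)\int_s^t\tilde\lambda_j(\tau)\dd\tau+\tilde\lambda_j(t)\tilde q_j(t)\Big)\Theta(t-s)
 \qquad\text{and}\qquad \tilde\lambda_j(t)\tilde q_j(t)\Theta(t-s).
\]
By analyticity, they agree only if $\tilde q_j$ is constant or $\tilde\lambda_j\equiv0$. So $\tQ$ can be taken constant, $V=0$, and Theorem~\ref{thm:main} gives $\varepsilon_n\le E_n(\cK)\sqrt\ell$. This implies the bound of \cite{Po24} when $0\in\cJ$ and $\ell\ge1$. Outside this range that bound needs adjusting. The origin must be included, since $N=1$, $\tA\equiv1$ gives $E_n(\cJ)=0<\varepsilon_n$, and a rescaling of time shows that the correct power of the length is $\sqrt\ell$. By Theorem~\ref{thm:sharp}(ii), the adjusted bound fails without the commutation assumption, even if it is multiplied by any absolute constant. On the other hand, every analytic Hermitian $\tA$ has an analytic $\tQ$ \cite[Chapter~II, Section~6]{Kato}, and hence a finite $V$.
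\end{remark}

\begin{remark}
Let $L=\int_a^b\|\tA(t)\|\dd t$. As $\cK$ lies in the disc $|\zeta|\le L$, the bound \eqref{eq:main2} always decays super-exponentially. In the Hermitian case, with $\cK=[\alpha,\beta]$, Chebyshev interpolation gives
\[
 \varepsilon_n\le 2C_n\,e^{\beta}\sqrt\ell\;\frac{\big((\beta-\alpha)/4\big)^{n+1}}{(n+1)!}.
\]
The usual bound for the truncated series $\sum_{k\le n}D_k\tv$ has leading term $L^{n+1}/(n+1)!$. For comparison, $(\beta-\alpha)/4\le L/2$, and $(\beta-\alpha)/4=L/4$ if $\tA(t)$ is negative semidefinite throughout $\cI$.
\end{remark}

Both proofs use the time-ordered functional calculus
\[
 \Phi_t(f):=\sum_{k=0}^\infty f^{(k)}(0)D_k(t),\qquad f\text{ entire},
\]
which is an instance of Feynman's operational calculus; see Jefferies and Johnson \cite{JeJo01} and, for its distributional form, Nielsen \cite{Ni14}. Since $\|D_k(t)\|\le L^k/k!$, the series converges, and $\Phi_t(f)$ depends continuously on $\tA\in L_1$, uniformly in $t$. By construction,
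\begin{equation}\label{eq:err}
 \tu(t)-(\Theta\star p^\star(A))(t,a)\tv=\Phi_t(\exp-p)\tv .
\end{equation}

\begin{lemma}\label{lem:U}
For $z\in\C$, the matrix $U_z(t):=\sum_kz^kD_k(t)$ solves $U_z'=z\tA U_z$, $U_z(a)=I$, and $\|U_z(t)\|\le e^{h_t(z)}$. If $x,y\in\C^N$ and a compactly supported complex measure $\nu$ satisfy $x^HU_z(t)y=\int e^{z\xi}\dd\nu(\xi)$ for all $z$, then $x^H\Phi_t(f)y=\int f\dd\nu$ for every entire $f$.
\end{lemma}
\begin{proof}
The differential equation follows from \eqref{eq:D}. It gives $\partial_t\|U_zy\|^2\le2(\partial_th_t(z))\|U_zy\|^2$ almost everywhere, and Gronwall's inequality yields the bound. For the last claim, a comparison of the coefficients of $z^k$ gives $k!\,x^HD_k(t)y=\int\xi^k\dd\nu$.
\end{proof}

\section{Numerical range and the $\star$-product}\label{sec:nr}
The role of the matrix resolvent will be played by the Borel transform of $z\mapsto U_z(t)\tv$,
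\[
 B(t,\zeta):=\sum_{k=0}^\infty\frac{k!\,D_k(t)\tv}{\zeta^{k+1}},\qquad|\zeta|>L .
\]
By Lemma~\ref{lem:U} and P\'olya's classical construction \cite[Section~5.3]{Boas}, it extends analytically to $\C\setminus\cK_t$ through the integrals
\begin{equation}\label{eq:laplace}
 B(t,\zeta)=z\int_0^\infty e^{-\rho z\zeta}\,U_{\rho z}(t)\tv\dd\rho,\qquad|z|=1,\quad\re(z\zeta)>h_t(z).
\end{equation}
Termwise integration on a large circle, followed by a deformation of the contour, gives
\begin{equation}\label{eq:cauchy}
 \Phi_t(f)\tv=\frac1{2\pi i}\oint_\Gamma f(\zeta)B(t,\zeta)\dd\zeta
\end{equation}
for every positively oriented smooth Jordan curve $\Gamma$ enclosing $\cK_t$.

The key observation is that $\|\partial_\zeta B\|^2$ is transported in the complex plane with a velocity that belongs to $W(\tA(t))$. We can therefore use the domain-of-dependence argument for symmetric hyperbolic systems \cite{Fr54}. Below, $\mathrm d^2\zeta$ is the area element.

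\begin{lemma}\label{lem:energy}
If $\tA$ is continuous, then for every $t\in\cI$ and $r>0$,
\[
 \int_{\dist(\zeta,\cK_t)>r}\|\partial_\zeta B(t,\zeta)\|^2\dd^2\zeta\le\frac{\pi}{r^2}.
\]
\end{lemma}
\begin{proof}
Let $Y=\partial_\zeta B$ and $F=Y^H\tA Y$. By \eqref{eq:laplace}, $Y$ is continuously differentiable on the set $\{(t,\zeta):\zeta\notin\cK_t\}$, and $\partial_tY=-\tA\,\partial_\zeta Y$ there. Regard $F\in\C$ as a vector field in $\R^2$, and $\partial_\zeta$ as the Wirtinger derivative. Since $Y^H$ is antiholomorphic in $\zeta$,
\begin{equation}\label{eq:cont}
 \partial_t\|Y\|^2=-2\re\big(Y^H\tA\,\partial_\zeta Y\big)=-2\re\partial_\zeta F=-\dv F .
\end{equation}
The function
\[
 d(t,\zeta):=\dist(\zeta,\cK_t)=\max_{|z|\le1}\big(\re(z\zeta)-h_t(z)\big)
\]
is Lipschitz continuous. At an interior point of differentiability, its derivatives coincide with those of $\re(z\zeta)-h_t(z)$ for a maximizing $z$, because the difference of the two functions has a minimum there. Hence, almost everywhere on $\{d>0\}$,
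\begin{equation}\label{eq:flux}
 \|Y\|^2\partial_td+F\cdot\nabla d=\re\big(zY^H\tA Y\big)-\|Y\|^2\max_{\omega\in W(\tA(t))}\re(z\omega)\le0 .
\end{equation}
Let $\chi\ge0$ be smooth, bounded, nondecreasing and zero on $[0,r]$. By \eqref{eq:cont} and \eqref{eq:flux},
\[
 \partial_t\big(\chi(d)\|Y\|^2\big)+\dv\big(\chi(d)F\big)\le0\qquad\text{a.e. in }\cI\times\C,
\]
where both products are extended by zero. Integrate over $[a,t]\times\{|\zeta|<\rho\}$ and let $\rho\to\infty$. The boundary flux tends to zero because $F=O(|\zeta|^{-4})$ uniformly in time. As $\cK_a=\{0\}$ and $Y(a,\zeta)=-\tv/\zeta^2$, we obtain
\[
 \int_\C\chi(d(t,\zeta))\|Y(t,\zeta)\|^2\dd^2\zeta\le\int_\C\chi(|\zeta|)\,|\zeta|^{-4}\dd^2\zeta .
\]
Now let $\chi$ increase to the indicator function of $(r,\infty)$.
\end{proof}

\begin{corollary}\label{cor:hardy}
Let $\tA$ be continuous, let $K\supseteq\cK_t$ be compact and convex with analytic boundary, and let $d(\zeta)=\dist(\zeta,K)$. Then, for every $R>0$,
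\[
 \int_{0<d\le R}\|B(t,\zeta)\|^2\,(d/R)^{1/4}\dd^2\zeta\le32\pi .
\]
\end{corollary}
\begin{proof}
Since $K\supseteq\cK_t$, Lemma~\ref{lem:energy} gives $\int_{d>r}\|Y\|^2\dd^2\zeta\le\pi/r^2$ for all $r>0$. By Fubini's theorem,
\[
 \int_{d>r}d^{3/2}\|Y\|^2\dd^2\zeta\le r^{3/2}\frac{\pi}{r^2}+\int_r^\infty\frac32\rho^{1/2}\frac{\pi}{\rho^2}\dd\rho=\frac{4\pi}{\sqrt r}.
\]
Write the points outside $K$ as $\zeta=\xi+\rho\,\mathbf n$, with $\xi\in\partial K$, $\mathbf n$ the outer unit normal at $\xi$, and $\rho=d(\zeta)$. Then $\mathrm d^2\zeta=(1+\rho\kappa)|\mathrm d\xi|\dd\rho$, where $\kappa\ge0$ is the curvature. As $B$ vanishes at infinity, the Cauchy--Schwarz inequality gives
\[
 \|B(t,\xi+r\mathbf n)\|^2\le\frac{2}{\sqrt r}\int_r^\infty\rho^{3/2}\|Y(t,\xi+\rho\mathbf n)\|^2\dd\rho .
\]
Multiply by $1+r\kappa$, which is at most $1+\rho\kappa$, and integrate over $\partial K$. The result is $\int_{d=r}\|B\|^2|\mathrm d\zeta|\le8\pi/r$. Integration against $(r/R)^{1/4}\dd r$ on $(0,R)$ ends the proof.
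\end{proof}

Next, let $K$ be any compact convex set with more than one point. Let $\Psi(w)=\gamma w+\gamma_0+\gamma_1/w+\cdots$, $\gamma>0$, map $\{|w|>1\}$ conformally onto $\C\setminus K$. The second time variable is no longer needed, so from now on $w=e^{s+i\theta}$ with $s>0$, and
\[
 Z(s+i\theta):=\Psi(w),\qquad\Gamma_s:=\Psi(\{|w|=e^s\}),\qquad M_f(s):=\|f\|_{\Gamma_s},\qquad M_f(0):=\|f\|_K .
\]
We recall three classical facts. First, the convexity of $K$ implies that
\begin{equation}\label{eq:T}
 T:=\frac{Z''}{Z'}=1+\frac{w\Psi''(w)}{\Psi'(w)}=1+O(w^{-2})\qquad\text{satisfies}\qquad\re T>0,
\end{equation}
so that every $\Gamma_s$ is a convex analytic curve \cite[Chapter~2]{Pom}. Second, for entire $f\not\equiv0$, the function $\log M_f$ is continuous, nondecreasing and convex on $[0,\infty)$, by the maximum principle and the three circles theorem. Third, the maximum principle for $p(\Psi(w))/w^n$ gives the Bernstein--Walsh inequality
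\begin{equation}\label{eq:BW}
 M_p(s')\le e^{n(s'-s)}M_p(s),\qquad p\in\cP_n,\quad0\le s\le s' .
\end{equation}

\begin{lemma}\label{lem:conf}
For $s>0$,
\[
 \tfrac14(1-e^{-s})|Z'|\le\dist(Z,K)\le2\gamma\sinh s,\qquad
 \frac1{2\pi}\int_0^{2\pi}\Big(\frac{\gamma}{|Z'|}\Big)^{1/4}\dd\theta\le\sqrt2 .
\]
\end{lemma}
\begin{proof}
The first inequality is Koebe's one-quarter theorem for $\Psi$ on the disc with center $w$ and radius $e^s-1$. By \eqref{eq:T} and Herglotz's theorem, $T=\int\frac{w+\xi}{w-\xi}\dd\varpi(\xi)$ for a probability measure $\varpi$ on the unit circle with $\int\xi\dd\varpi=0$. Integration gives $\Psi'(w)=\gamma\exp\int2\log(1-\xi/w)\dd\varpi(\xi)$, and so
\[
 |Z'|=\gamma\exp\int\log\big(2\cosh s-2\cos(\theta-\arg\xi)\big)\dd\varpi(\xi).
\]
By Jensen's inequality, $|Z'|\le2\gamma\cosh s$, and integration in $s$ proves the second inequality. Jensen's inequality also gives
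\[
 (\gamma/|Z'|)^{1/4}\le\int\Big|2\sin\frac{\theta-\arg\xi}{2}\Big|^{-1/2}\dd\varpi(\xi),
\]
whose mean in $\theta$ is at most $\frac1\pi\int_0^\pi(2\theta/\pi)^{-1/2}\dd\theta=\sqrt2$.
\end{proof}

We now integrate over the curves $\Gamma_s$, as Toh and Trefethen do in \cite{ToTr99}. Their pointwise resolvent condition produces a factor that is linear in the degree. The mean-square bound of Corollary~\ref{cor:hardy} produces its square root.

\begin{theorem}\label{thm:calc}
Let $\tA$ be integrable, and let $K\supseteq\cK_t$ be compact and convex with more than one point. For every entire $f$ and $0<\sigma\le1$,
\begin{equation}\label{eq:calc}
 \|\Phi_t(f)\|\le\frac{8}{\sqrt\sigma}\,M_f(\sigma).
\end{equation}
In particular,
\begin{equation}\label{eq:poly}
 \|(\Theta\star p^\star(A))(t,a)\|=\|\Phi_t(p)\|\le19\sqrt{n+1}\,\|p\|_K,\qquad p\in\cP_n .
\end{equation}
\end{theorem}
\begin{proof}
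We may replace $K$ by the set bounded by $\Gamma_\epsilon$, which turns $M_f(\sigma)$ into $M_f(\sigma+\epsilon)$, and let $\epsilon\to0$ at the end. Thus $\partial K$ is analytic and $\cK_t$ lies in the interior of $K$. By density in $L_1$, we may then assume that $\tA$ is continuous.

Take $\Gamma=\Gamma_s$ in \eqref{eq:cauchy} and average over $0<s<\sigma$. By Lemma~\ref{lem:conf}, these curves lie in $\{0<d\le R\}$, where $R=2\gamma\sinh\sigma$. Since $\mathrm d^2\zeta=|Z'|^2\dd\theta\dd s$, the Cauchy--Schwarz inequality and Corollary~\ref{cor:hardy} give
\[
 \|\Phi_t(f)\tv\|\le\frac{M_f(\sigma)}{2\pi\sigma}\int_0^\sigma\!\!\int_0^{2\pi}\|B(t,Z)\|\,|Z'|\dd\theta\dd s
 \le\frac{M_f(\sigma)}{2\pi\sigma}\left(32\pi\int_0^\sigma\!\!\int_0^{2\pi}\Big(\frac{R}{d(Z)}\Big)^{1/4}\dd\theta\dd s\right)^{1/2}.
\]
For $s\le\sigma\le1$ we have $\sinh\sigma\le1.2\sigma$ and $1-e^{-s}\ge0.6s$. Hence Lemma~\ref{lem:conf} gives $R/d(Z)\le16(\sigma/s)(\gamma/|Z'|)$, and the last double integral is at most $2\cdot\frac43\sigma\cdot2\pi\sqrt2<8\pi\sigma$. As $\tv$ is an arbitrary unit vector, \eqref{eq:calc} follows. For \eqref{eq:poly}, choose $\sigma=1/(2n+2)$ and use \eqref{eq:BW} and $8\sqrt{2e}<19$.
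\end{proof}

For normal coefficients, the dependence on the degree can be exchanged for a dependence on the motion of the eigenvectors.

\begin{theorem}\label{thm:normal}
If $\tA=\tQ\tilde\Lambda\tQ^H$ is as in the last part of Theorem~\ref{thm:main}, then $\|\Phi_t(f)\|\le e^V\|f\|_{\cK_t}$ for every entire $f$.
\end{theorem}
\begin{proof}
Let $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_N)$ and $G=(\tQ^H)'\tQ$. The matrix $X_z(t)=\tQ(t)^HU_z(t)\tQ(a)$ solves $X_z'=(z\tilde\Lambda+G)X_z$, $X_z(a)=I$. Iterating the variation of constants formula, we get
\[
 (X_z(t))_{ij}=\sum_{k\ge0}\ \sum_{\substack{i_0,\dots,i_k\\ i_0=j,\ i_k=i}}\ \int_{a<t_1<\dots<t_k<t}e^{z\xi}\prod_{l=1}^kG_{i_li_{l-1}}(t_l)\dd t_1\cdots\mathrm dt_k,
 \qquad\xi=\sum_{l=0}^k\int_{t_l}^{t_{l+1}}\tilde\lambda_{i_l}(\tau)\dd\tau,
\]
with $t_0=a$ and $t_{k+1}=t$. Eigenvalues belong to the numerical range, so $\xi\in\cK_t$ by \eqref{eq:h}. Therefore $(X_z(t))_{ij}=\int e^{z\xi}\dd\nu_{ij}(\xi)$ for a measure $\nu_{ij}$ on $\cK_t$. Its total variation is at most $\hat X_{ij}(t)$, where $\hat X'=|G|\hat X$, $\hat X(a)=I$, and $|G|$ is the entrywise modulus. By Lemma~\ref{lem:U}, the entries of $\tQ(t)^H\Phi_t(f)\tQ(a)$ are bounded in modulus by those of $\|f\|_{\cK_t}\hat X(t)$. Finally, $\|\hat X(t)\|\le\exp\int_a^t\|G\|_F\le e^V$.
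\end{proof}

\section{Approximation of the $\star$-resolvent: upper bounds}\label{sec:upper}
We want to apply \eqref{eq:calc} to $f=\exp-p$ with $\sigma$ of order $1/n$. This requires a Bernstein--Walsh inequality for $f$ that is uniform in $K$, although $f$ is not a polynomial. We keep $K$, $Z$ and $T$ as above, and set
\[
 g(s):=\log M_{\exp}(s),\qquad\text{so that}\qquad g(s)=\max_\theta\re Z(s+i\theta)\quad\text{for }s>0 .
\]

\begin{lemma}\label{lem:g}
On $(0,\infty)$, the function $g$ is smooth, $g'$ is positive and increases to infinity, and $g'(s)/\sinh s$ is nonincreasing.
\end{lemma}
\begin{proof}
At a maximizing $\theta$, the number $Z'\ne0$ is real and $\partial_\theta^2\re Z=-Z'\re T\le0$, so $Z'>0$. We have $\partial_\theta\arg Z'=\re T>0$, and $\arg Z'$ increases by $2\pi$ over a period. Hence the condition $Z'>0$ determines $\theta=\theta(s)$ uniquely modulo $2\pi$, and $\theta(s)$ is smooth. With $\eta(s)=s+i\theta(s)$, we get $g'(s)=Z'(\eta(s))>0$, which is asymptotic to $\gamma e^s$ as $s\to\infty$. Differentiating again gives $\eta'=(g''/g')/T$, and taking real parts yields
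\[
 \frac{g''}{g'}=\frac1{\re(1/T)}>0 .
\]
By \eqref{eq:T} and Schwarz's lemma, $|(T-1)/(T+1)|\le e^{-2s}$. Thus $\re(1/T)\ge\tanh s$, that is, $g''/g'\le\coth s$.
\end{proof}

\begin{lemma}\label{lem:dich}
Let $p\in\cP_n$, $f=\exp-p$ and $m=n+1$. Then
\[
 \|\exp\|_K\le34\,\|f\|_K\qquad\text{or}\qquad M_f\Big(\frac1{64m}\Big)\le2\,\|f\|_K .
\]
\end{lemma}
\begin{proof}
We use repeatedly that $|e^g-M_p|\le M_f\le e^g+M_p$. Define $s_0>0$ by $g(s_0)=g(0)+1$.

\emph{Case 1: $s_0\le1/(4m)$.} Lemma~\ref{lem:g} gives $g'(2s)\le2\cosh(s)\,g'(s)$, and therefore $g(2s_0)-g(0)\le4\cosh\frac14$. Put $X=\|\exp\|_K$ and suppose that $\|f\|_K<X/34$. Then $\|p\|_K\le\frac{35}{34}X$, and \eqref{eq:BW} gives
\[
 M_f(s_0)\ge\big(e-\tfrac{35}{34}e^{1/4}\big)X\ge1.39X,\qquad
 M_f(2s_0)\le\big(e^{4\cosh(1/4)}+\tfrac{35}{34}e^{1/2}\big)X\le64X .
\]
By the convexity of $\log M_f$, we get $\|f\|_K\ge M_f(s_0)^2/M_f(2s_0)>X/34$, a contradiction. So the first alternative holds.

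\emph{Case 2: $s_0>1/(4m)$.} Let $\Delta=1/(8m)$. Since $2\Delta<s_0$, we have $\Delta\,g'(\Delta)\le g(2\Delta)-g(\Delta)<1$. Hence there is $S>\Delta$ with $g'(S)=1/\Delta$. From $S$ to $S+\Delta$, the function $e^g$ grows by a factor at least $e$, and $M_p$ by a factor at most $e^{1/8}$. As $e^{7/8}>(3/2)^2$, there is $s_1\in\{S,S+\Delta\}$ at which the smaller of $e^g$ and $M_p$ is at most $2/3$ of the larger. Calling the larger one $X$, we have $M_f(s_1)\ge X/3$.

For $S\le s\le S+2\Delta$, Lemma~\ref{lem:g} gives
\[
 \Delta\,g'(s)\le\frac{\sinh(S+2\Delta)}{\sinh S}\le\frac{\sinh3\Delta}{\sinh\Delta}=3+4\sinh^2\Delta\le3.07 .
\]
Consequently, $M_f(s_1+\Delta)\le(e^{3.07}+e^{1/8})X\le23X\le69M_f(s_1)$. By convexity, the mean slope of $\log M_f$ on $[0,\Delta/8]$ is at most its mean slope on $[s_1,s_1+\Delta]$. Thus $M_f(\Delta/8)\le69^{1/8}M_f(0)\le2\|f\|_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
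Let $f=\exp-p$ and $m=n+1$. Take $K=\cK_t$; if $\cK_t$ is a point, take a disc centered there and let its radius tend to zero at the end. Under the first alternative of Lemma~\ref{lem:dich}, $\|p\|_K\le35\|f\|_K$. Lemma~\ref{lem:U} and \eqref{eq:poly} then give
\[
 \|\Phi_t(f)\|\le\|U_1(t)\|+\|\Phi_t(p)\|\le\|\exp\|_K+19\sqrt m\,\|p\|_K\le(34+665\sqrt m)\|f\|_K .
\]
Under the second alternative, \eqref{eq:calc} with $\sigma=1/(64m)$ gives $\|\Phi_t(f)\|\le128\sqrt m\,\|f\|_K$. In view of \eqref{eq:err}, this proves \eqref{eq:main1} with $C_n=700\sqrt m$. In the normal case, Theorem~\ref{thm:normal} proves it with $C_n=e^V$. To obtain \eqref{eq:main2}, choose the polynomial $p$ that attains $E_n(\cK)$, square \eqref{eq:main1}, and integrate over $\cI$. \qed

\section{Approximation of the $\star$-resolvent: lower bounds}\label{sec:lower}
The substitution $\tA(t)\mapsto\ell\tA(a+\ell t)$ preserves $\cK$ and $\cJ$ and divides $\varepsilon_n$ by $\sqrt\ell$, so we take $\cI=[0,1]$. Fix $J=[\alpha,\beta]$ and $n$ as in Theorem~\ref{thm:sharp}, and let $\mathcal F:=\{\exp-p:p\in\cP_n\}$. For a finite real signed measure $\mu$ on $\R$, write
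\[
 \mu(f):=\int f\dd\mu,\qquad\|\mu\|_{\wedge}:=\sup_{\omega\in\R}\Big|\int e^{i\omega x}\dd\mu(x)\Big| .
\]

We first show that a $2\times2$ system can reproduce, on $\mathcal F$, any measure with $\|\mu\|_\wedge<1$ and suitable support, however large its total variation. The discretization step is a device of Herz \cite{He56}. The factorization step is the degree reduction used for lossless filter banks \cite{Va93} and in quantum signal processing \cite{Ha19}.

\begin{lemma}\label{lem:real}
Let $0<\tau\le1$ and $\eta>0$, and let $\mu$ be a real measure on $\tau J$ with $\|\mu\|_\wedge<1$. There are a piecewise constant real symmetric $2\times2$ matrix $\tA(t)$, $0\le t\le\tau$, with eigenvalues $\alpha,\beta$, and a unit vector $\tv\in\R^2$ such that
\[
 |e_1^T\Phi_\tau(f)\tv-\mu(f)|\le\eta\qquad\text{for all }f\in\mathcal F .
\]
\end{lemma}
\begin{proof}
Let $M$ be a multiple of $n+1$, $\Delta=\tau(\beta-\alpha)/M$ and $x_k=\tau\alpha+k\Delta$. Let $\Pi$ be piecewise linear interpolation on the grid $(x_k)_{k\in\mathbb Z}$. Then $\nu(f):=\mu(\Pi f)$ defines a real measure on $\{x_0,\dots,x_M\}$. The function $e^{-i\omega x}\,\Pi(e^{i\omega\,\cdot})(x)$ is $\Delta$-periodic. Its Fourier coefficients have moduli $(\sin y_l/y_l)^2$, where $y_l=\omega\Delta/2+\pi l$, $l\in\mathbb Z$, and these sum to $1$. Hence $\|\nu\|_\wedge\le\|\mu\|_\wedge$.

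As $M\to\infty$, $\nu(f)\to\mu(f)$ for every continuous $f$. Add to $\nu$ real masses at $n+1$ fixed points common to all the grids, chosen so that $\nu=\mu$ on $\cP_n$. These masses tend to zero. For large $M$, the corrected measure therefore satisfies $\|\nu\|_\wedge<1$ and $|\nu(f)-\mu(f)|=|\nu(\exp)-\mu(\exp)|\le\eta$ for all $f\in\mathcal F$.

The real polynomial $\psi_1(y)=\sum_{k=0}^M\nu(\{x_k\})y^k$ has modulus less than $1$ on the unit circle. By the Fej\'er--Riesz theorem, there is a real polynomial $\psi_2$ of degree at most $M$ such that $\psi=(\psi_1,\psi_2)^T=\sum_{k=0}^Mw_ky^k$ has norm $1$ on that circle. The coefficient of $y^M$ in $\psi(1/y)^T\psi(y)=1$ shows that $w_0^Tw_M=0$. So there is a real orthogonal projector $P_M$ of rank one with $P_Mw_0=0$ and $P_Mw_M=w_M$. Then $(I-P_M+y^{-1}P_M)\psi(y)$ is a real polynomial of degree at most $M-1$, again of norm $1$ on the circle. By induction,
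\[
 \psi(y)=(I-P_M+yP_M)\cdots(I-P_1+yP_1)\,\tv,\qquad\|\tv\|=1 .
\]
Set $\tA(t)=\alpha I+(\beta-\alpha)P_k$ on the $k$th of $M$ equal subintervals of $[0,\tau]$. Then $U_z(\tau)\tv=e^{z\tau\alpha}\psi(e^{z\Delta})$, whose first entry is $\int e^{zx}\dd\nu(x)$. By Lemma~\ref{lem:U}, $e_1^T\Phi_\tau(f)\tv=\nu(f)$.
\end{proof}

Next we construct a measure that annihilates $\cP_n$ and has a small Fourier transform. The gain $\sqrt n$ comes from a nonlinear phase, the same mechanism that lies behind the factor $\sqrt n$ in rational approximation of semigroups \cite{BrTh79}. Parametrize $J$ by $x(\theta)=\frac{\alpha+\beta}2+r\cos\theta$, where $r=\frac{\beta-\alpha}2$ and $0\le\theta\le\pi$. In the rest of this section, $m=n+4$ and
\[
 \mu(f):=\int_0^\pi f(x(\theta))\cos(m\theta)\cos\theta\,\sin^2\theta\dd\theta .
\]

\begin{lemma}\label{lem:mu}
We have $|\mu(f)|\ge E_n(J)/8$ for all $f\in\mathcal F$. Moreover, there is an absolute constant $c_0$ such that the restriction $\mu_S$ of $\mu$ to any interval $S\subseteq J$ on which $\sin^2\theta\le\kappa$ satisfies $\|\mu_S\|_\wedge\le c_0\kappa/\sqrt m$.
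\end{lemma}
\begin{proof}
The weight in the definition of $\mu$ equals
\[
 \tfrac18\big(\cos(n+3)\theta+\cos(n+5)\theta-\cos(n+1)\theta-\cos(n+7)\theta\big),
\]
so $\mu$ annihilates $\cP_n$. For $k\ge1$, the $k$th cosine coefficient of $e^{x(\theta)}$ is $a_k=2e^{(\alpha+\beta)/2}I_k(r)>0$, with $I_k$ the modified Bessel function. Its power series gives $a_{k+1}/a_k\le r/(2k+2)\le1/4$ for $k\ge n$. Therefore $E_n(J)\le\sum_{k>n}a_k\le\frac43a_{n+1}$, and for $f\in\mathcal F$,
\[
 |\mu(f)|=\frac{\pi}{16}\,|a_{n+1}+a_{n+7}-a_{n+3}-a_{n+5}|\ge\frac\pi{16}\cdot\frac{239}{256}\,a_{n+1}\ge\frac{a_{n+1}}6\ge\frac{E_n(J)}8 .
\]

For the second claim, it suffices to bound $\int_\Sigma e^{i\phi}|\cos\theta|\sin^2\theta\dd\theta$, where $\phi=\omega\cos\theta\pm m\theta$, $\omega\in\R$, and $\Sigma$ is a subinterval of $[0,\frac\pi2]$ or of $[\frac\pi2,\pi]$ on which $\sin^2\theta\le\kappa$. Van der Corput's lemma \cite[Chapter~VIII, Section~1.2]{Stein} bounds the integral of $e^{i\phi}$ over an interval by $O(1/\lambda)$ if $\phi'$ is monotone and $|\phi'|\ge\lambda$, and by $O(1/\sqrt\lambda)$ if $|\phi''|\ge\lambda$, with absolute constants. For $0<y<1$ and $0<y'<\kappa$, the set
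\[
 \Sigma_{y,y'}=\{\theta\in\Sigma:|\cos\theta|>y,\ \sin^2\theta>y'\}
\]
is an interval. On it, $\phi'$ is monotone, $|\phi'|\ge m/2$ if $|\omega|\le m/2$, and $|\phi''|\ge my/2$ otherwise. In both cases the integral of $e^{i\phi}$ over $\Sigma_{y,y'}$ is $O(1/\sqrt{my})$. Hence
\[
 \int_\Sigma e^{i\phi}|\cos\theta|\sin^2\theta\dd\theta=\int_0^1\!\!\int_0^\kappa\!\!\int_{\Sigma_{y,y'}}e^{i\phi}\dd\theta\dd y'\dd y=O(\kappa/\sqrt m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We build piecewise constant examples first and smooth them afterwards. Note that $E_n(J)>0$.

\emph{Condition (i).} Apply Lemma~\ref{lem:real} with $\tau=1$ to $\sqrt m\,\mu/(2c_0)$, and call the resulting matrix $\hat A$. Let $\tA(t)=2\hat A(2t)$ for $t\le\frac12$ and $\tA(t)=0$ afterwards. By Lemma~\ref{lem:mu}, for all $t\ge\frac12$ and $f\in\mathcal F$,
\[
 \|\Phi_t(f)\tv\|\ge\frac{\sqrt m\,E_n(J)}{16c_0}-\eta .
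\]
For small $\eta$, \eqref{eq:err} now gives \eqref{eq:sharp}.

\emph{Condition (ii).} Now the eigenvalues must stay in $J$, so we cannot double the speed. We split $\mu$ instead. Let $j_*=\lceil\log_2m\rceil$ and $\tau_j=1-2^{-j}$. Every point of $J\setminus\tau_jJ$ is within $2^{1-j}r$ of an endpoint of $J$, so that
\begin{equation}\label{eq:sin}
 \sin^2\theta\le2^{2-j}\qquad\text{on }J\setminus\tau_jJ .
\end{equation}
Write $\mu=\mu_0+\mu_1+\dots+\mu_{j_*}$, where $\mu_j$ is the restriction to $\tau_jJ\setminus\tau_{j-1}J$ for $j\ge1$, and $\mu_0$ is the restriction to $J\setminus\tau_{j_*}J$. To each $\mu_j$ we attach a $2\times2$ system $(\tA_j,\tv_j)$. For $f\in\mathcal F$, let $\rho_j(f)$ be the $L_2(0,1)$ norm of $t\mapsto\Phi_t(f)\tv_j$, computed for that system.

For $j\ge1$, the measure $\mu_j$ is carried by at most two intervals. By \eqref{eq:sin} and Lemma~\ref{lem:mu}, $\|\mu_j\|_\wedge<k_j:=2^{5-j}c_0/\sqrt m$. Let $(\tA_j,\tv_j)$ be given by Lemma~\ref{lem:real} for $\mu_j/k_j$ and $\tau=\tau_j$, and set $\tA_j=0$ on $(\tau_j,1]$. On this final interval, of length $2^{-j}$, the vector $\Phi_t(f)\tv_j$ is constant. Hence
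\[
 |\mu_j(f)|\le k_j\big(2^{j/2}\rho_j(f)+\eta\big).
\]
For $j=0$, take $\tA_0=\operatorname{diag}(\alpha,\beta)$ and $\tv_0=(1,1)^T/\sqrt2$, so that $\Phi_t(f)\tv_0=(f(\alpha t),f(\beta t))^T/\sqrt2$. By \eqref{eq:sin}, the density of $\mu_0$ with respect to $\mathrm dx$ has modulus at most $\sin\theta/r\le2/(r\sqrt m)$. Therefore
\[
 |\mu_0(f)|\le\frac{2}{r\sqrt m}\int_0^1\big(|\alpha|\,|f(\alpha t)|+\beta\,|f(\beta t)|\big)\dd t\le\frac{4\sqrt2}{\sqrt m}\,\rho_0(f).
\]
Add these inequalities, use Lemma~\ref{lem:mu}, and take $\eta$ small. With an absolute constant $c_1>0$, we obtain
\[
 \sum_{j=0}^{j_*}2^{-j/2}\rho_j(f)\ge c_1\sqrt m\,E_n(J)\qquad\text{for all }f\in\mathcal F .
\]
Put $\Omega=\sum_{j=0}^{j_*}2^{-j/2}<4$. Let $\tA$ be the block diagonal matrix with blocks $\tA_j$, and let $\tv$ be the unit vector with blocks $2^{-j/4}\tv_j/\sqrt\Omega$. By the Cauchy--Schwarz inequality,
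\[
 \Big(\int_0^1\|\Phi_t(f)\tv\|^2\dd t\Big)^{1/2}=\Big(\frac1\Omega\sum_j2^{-j/2}\rho_j(f)^2\Big)^{1/2}\ge\frac1\Omega\sum_j2^{-j/2}\rho_j(f)\ge\frac{c_1}4\sqrt m\,E_n(J).
\]
This holds for all $f\in\mathcal F$, which gives \eqref{eq:sharp}.

\emph{Polynomial entries.} We claim that $\varepsilon_n$ is continuous with respect to $\tA\in L_1$ wherever it is positive. We have $D_k\tv=\mathcal V^k\tv$, where $\mathcal Vy(t)=\int_0^t\tA y$ is a Volterra operator, with spectrum $\{0\}$ on the continuous functions. A linear dependence among $D_0\tv,\dots,D_n\tv$ can be written as $q(\mathcal V)\mathcal V^k\tv=0$, with $k\le n$ and $q$ a polynomial such that $q(0)\ne0$. Since $q(\mathcal V)$ is invertible, this gives $\mathcal V^k\tv=0$, and so $\varepsilon_n=0$. Thus, if $\varepsilon_n>0$, these functions are independent. Then $\varepsilon_n^2$ is a quotient of two continuous Gram determinants with nonzero denominator, which proves the claim.

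Both examples satisfy $\alpha\varrho(t)I\preceq\tA(t)\preceq\beta\varrho(t)I$ for a function $\varrho\ge0$ with integral $1$. In (i), $\varrho$ is twice the indicator function of $[0,\frac12]$, and in (ii), $\varrho\equiv1$. Apply to $\tA$ and $\varrho$ the Kantorovich operators
\[
 y\mapsto(M+1)\sum_{k=0}^M\binom Mkt^k(1-t)^{M-k}\int_{k/(M+1)}^{(k+1)/(M+1)}y(\tau)\dd\tau .
\]
They preserve the semidefinite order, constants, and integrals over $[0,1]$, and they converge strongly to the identity in $L_1$ \cite[Section~2.1]{Lor}. The resulting real symmetric polynomial matrices therefore satisfy $\cK\subseteq J$ in (i) and $\cJ\subseteq J$ in (ii). For large $M$, they retain at least half of the error $\varepsilon_n$. \qed

\section{Conclusion}\label{sec:conc}
For every integrable coefficient, the best $\star$-polynomial approximation error is controlled by a scalar approximation problem on the time-integrated numerical ranges. Non-commutativity costs a factor of order at most $\sqrt n$, whatever the dimension and the regularity of $\tA$, and this order is attained. The approximant in \eqref{eq:main1} can be built from an enclosure of $\cK$ alone, without any eigenvector information.

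Some questions remain. We have not optimized the constant $700$. The lower bound is proved for real intervals and for degrees at least the length of the interval, and a smaller factor may suffice for other sets or lower degrees. Finally, we do not know whether the dimension in Theorem~\ref{thm:sharp}(ii) can be kept bounded.

\begin{thebibliography}{99}
\small
\bibitem{BeRe09} B.~Beckermann and L.~Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal., 47 (2009), pp.~3849--3883.
\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.
\bibitem{BrTh79} P.~Brenner and V.~Thom\'ee, \emph{On rational approximations of semigroups}, SIAM J. Numer. Anal., 16 (1979), pp.~683--694.
\bibitem{CrPa17} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.
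\bibitem{Fr54} K.~O. Friedrichs, \emph{Symmetric hyperbolic linear differential equations}, Comm. Pure Appl. Math., 7 (1954), pp.~345--392.
\bibitem{GLTJ15} P.-L. Giscard, K.~Lui, S.~J. Thwaite, and D.~Jaksch, \emph{An exact formulation of the time-ordered exponential using path-sums}, J. Math. Phys., 56 (2015), 053503.
\bibitem{GiPo23} P.-L. Giscard and S.~Pozza, \emph{A Lanczos-like method for non-autonomous linear ordinary differential equations}, Boll. Unione Mat. Ital., 16 (2023), pp.~81--102.
\bibitem{Ha19} J.~Haah, \emph{Product decomposition of periodic functions in quantum signal processing}, Quantum, 3 (2019), 190.
\bibitem{He56} C.~S. Herz, \emph{Spectral synthesis for the Cantor set}, Proc. Nat. Acad. Sci. U.S.A., 42 (1956), pp.~42--43.
\bibitem{JeJo01} B.~Jefferies and G.~W. Johnson, \emph{Feynman's operational calculi for noncommuting operators: definitions and elementary properties}, Russ. J. Math. Phys., 8 (2001), pp.~153--171.
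\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.
\bibitem{Lor} G.~G. Lorentz, \emph{Bernstein Polynomials}, University of Toronto Press, Toronto, 1953.
\bibitem{LoSc26} E.~Lorist and F.~Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.
\bibitem{Ni14} L.~Nielsen, \emph{A distributional approach to Feynman's operational calculus}, New York J. Math., 20 (2014), pp.~377--398.
\bibitem{Pom} Ch.~Pommerenke, \emph{Univalent Functions}, Vandenhoeck \& Ruprecht, G\"ottingen, 1975.
\bibitem{Po24} S.~Pozza, \emph{Best polynomial approximation for non-autonomous linear ODEs in the $\star$-product framework}, arXiv:2404.19645, 2024.
\bibitem{PoVB23} S.~Pozza and N.~Van Buggenhout, \emph{A new Legendre polynomial-based approach for non-autonomous linear ODEs}, arXiv:2303.11284, 2023.
\bibitem{PoZa26} S.~Pozza and S.~Zahid, \emph{Computing the action of a matrix exponential on an interval via the $\star$-product approach}, arXiv:2602.17516, 2026.
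\bibitem{Ry23} M.~Ryckebusch, \emph{A Fr\'echet-Lie group on distributions}, arXiv:2307.09037, 2023.
\bibitem{Stein} E.~M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, Princeton, 1993.
\bibitem{ToTr99} K.-C. Toh and L.~N. Trefethen, \emph{The Kreiss matrix theorem on a general complex domain}, SIAM J. Matrix Anal. Appl., 21 (1999), pp.~145--165.
\bibitem{Va93} P.~P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}, Prentice Hall, Englewood Cliffs, 1993.
\end{thebibliography}

\end{document}
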